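# Stable Merging of Norm-Bounded Low-Rank Adapters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norm-bounded low-rank adaptation (NB-LoRA) produces weight updates that obey a prescribed bound on each singular value. We ask how well $k$ such adapters of rank $r$ can be merged into one that obeys the same bounds, if the result must depend continuously on the inputs. For equal weights, the best worst-case ratio of merging loss to input variance is exactly $\min(k,r+1)$, whereas a discontinuous rule achieves $2$. The optimum is attained by NB-Merge, a closed-form rule that shrinks the average by a matrix standard deviation. It preserves all singular-value bounds shared by the inputs, and its Lipschitz constant is optimal up to a universal factor. We also determine the exact ratio for arbitrary weights and every larger output rank. For equal weights it is a staircase, whose steps are determined by the multiples of the identity that are sums of $k$ orthogonal projections. The main tool is a Cantelli inequality for individual eigenvalues.

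## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2022) fine-tunes a pretrained weight by adding a low-rank matrix $W\in\mathbb R^{m\times n}$. Wang, Dvijotham and Manchester (2025) introduced NB-LoRA, which also controls the size of $W$. Given $S=\mathrm{diag}(s_1,\dots,s_r)$ with $s_1\ge\dots\ge s_r>0$, they set
$$W=2B^\top SA,\qquad AA^\top+BB^\top=I, \tag{1}$$
and obtain $A,B$ from free parameters $\tilde A,\tilde B$ by a Cayley transformation. They prove that this covers exactly the set
$$\mathbb W_S=\{W:\sigma_j(W)\le s_j\text{ for all }j\},\qquad s_j:=0\text{ for }j>r.$$

Adapters are often combined, for instance across tasks or across the clients of a federated system. Since $\mathbb W_S$ is generally not convex, their average need not satisfy the bounds under which they were trained. A useful merge should be feasible, close to the inputs, and insensitive to small changes in them. We study how far these requirements are compatible.

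Fix $k\ge2$ and positive weights $p_1,\dots,p_k$ with sum one. For $\mathbf W=(W_1,\dots,W_k)$, put $\bar W=\sum p_iW_i$ and $\mathrm{Var}(\mathbf W)=\sum p_i\|W_i-\bar W\|_F^2$. The merging loss of a matrix $Z$ is
$$\mathcal L(Z)=\sum_i p_i\|Z-W_i\|_F^2=\mathrm{Var}(\mathbf W)+\|Z-\bar W\|_F^2. \tag{2}$$
The *ratio* of a rule $\mathcal M$ is the least $\kappa\in[1,\infty]$ such that $\mathcal L(\mathcal M(\mathbf W))\le\kappa\,\mathrm{Var}(\mathbf W)$ for all inputs. Our contributions are the following.

- We give a closed-form rule that returns an adapter of the form (1). It is symmetric in the inputs and Lipschitz with a constant independent of $m$, $n$ and the values $s_j$. It preserves $\mathbb W_S$ without knowing those values.
- We prove that its ratio is exactly optimal among all continuous rules, for every choice of weights and output rank. The lower bound also covers rules that act on the free parameters, and it applies to ordinary LoRA.
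- We evaluate the optimal ratio for equal weights. For many adapters and output rank $R$, it is $(R+1)/(R+1-r)$. For few adapters, it takes values in a discrete set that does not depend on the rank.

## 2 Related Work

A common way to combine LoRA modules is to average the updates and truncate the SVD (Bai et al., 2024). Chen et al. (2026) argue that aggregation should not depend on the choice of factors. Da Silva et al. (2026) use Fréchet means on a quotient manifold, and He et al. (2026) merge within shared subspaces to meet a rank budget. We are not aware of earlier work on the best accuracy of a continuous merge, with or without singular-value bounds.

Topological obstructions to continuous aggregation are classical in social choice (Chichilnisky, 1980). Our lower bound is close in spirit to those for continuous nonlinear approximation (DeVore et al., 1989). On the constructive side, Balan and Zou (2016) obtain a Lipschitz retraction onto rank-one positive semidefinite matrices by thresholding at the second eigenvalue. Our rule replaces the scalar threshold of singular value shrinkage (Cai et al., 2010) by a matrix that measures the disagreement among the inputs.

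Our eigenvalue inequality extends the scalar inequalities of Cantelli and Samuelson (1968). The matrix Chebyshev inequalities of Ahlswede and Winter (2002) and Malekian and Ramdas (2024) concern events in the semidefinite order, whereas we need sharp bounds on a single eigenvalue. The proof adapts a scaling argument from Brascamp–Lieb theory (Bennett et al., 2008) and a Cauchy–Schwarz argument familiar from operator spaces (Pisier, 2003). The evaluation of the constants uses the theory of sums of projections and tight fusion frames (Kruglyak et al., 2002; Casazza and Fickus, 2009; Casazza et al., 2011; Bownik et al., 2015).

## 3 Motivating Analysis of Adapter Merging

Three natural merges each fail one of our requirements. We take $k=2$ and equal weights in the examples.

**Averaging the Free Parameters.** This rule is smooth and feasible, but its ratio can be infinite. Take $r=1$, $\tilde A=0$ and $\tilde B=ty^\top$ with $\|y\|=1$. NB-LoRA then gives
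$$W=-\frac{4t(1-t^2)}{(1+t^2)^2}\,s_1\,ye_1^\top .$$
Both $t=0$ and $t=1$ represent the zero adapter. Their average represents an adapter of norm $0.96\,s_1$.

**Clipping the Average.** Replacing $\sigma_j(\bar W)$ by $\min(\sigma_j(\bar W),s_j)$ gives a nearest point of $\mathbb W_S$ to $\bar W$. It is at least as close to $\bar W$ as every $W_i$, so the ratio is at most $2$ for every $k$. However, the rule is discontinuous. For $r=1$, $s_1=1$, $W_1=(\frac12+\epsilon)e_1e_1^\top$ and $W_2=\frac12e_2e_2^\top$, the output jumps from $\frac14e_2e_2^\top$ to $\frac14e_1e_1^\top$ as $\epsilon$ crosses zero.

**Smoothing the Clip.** One might apply a continuous map to $\bar W$ instead, such as soft-thresholding. Every rule of this kind with output rank at most $r$ has ratio at least $(r+3)/2$, already for two adapters (Appendix C). To avoid a loss that grows with the rank, a rule must use more than the average.

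## 4 NB-Merge

### 4.1 Preliminaries and Problem Formulation

For an output rank $R$ with $1\le r\le R<\min(m,n)$, we seek the least ratio of a continuous map
$$\mathcal M:\mathbb W_S^k\to\{W:\operatorname{rank}W\le R\}. \tag{3}$$
When $R=r$, we also want the output to lie in $\mathbb W_S$.

Following Wang et al. (2025), $X\preceq_\sigma Y$ means that $\sigma_j(X)\le\sigma_j(Y)$ for all $j$. Eigenvalues $\lambda_j$ are listed in decreasing order, and $\|\cdot\|_2$ is the spectral norm. The positive part of a symmetric matrix $N$ is $N_+=(N+|N|)/2$. All projections are orthogonal.

**Definition 4.1.** For integers $0\le a<j$, define $\kappa_p(a,j)$ by
$$\frac1{\kappa_p(a,j)}=\min\Big\{\Big\|\sum_i p_i\Pi_i\Big\|_2:\ \Pi_1,\dots,\Pi_k\text{ are projections of rank }j-a\text{ on }\mathbb R^j\Big\}.$$

Comparing the norm with a single summand and with the trace gives
$$1\le\kappa_p(a,j)\le\min\Big\{\frac1{p_{\max}},\ \frac j{j-a}\Big\},\qquad p_{\max}=\max_i p_i. \tag{4}$$

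### 4.2 The Merge Rule

Define the left and right standard deviations
$$\Sigma_L=\Big(\sum_i p_i(W_i-\bar W)(W_i-\bar W)^\top\Big)^{1/2},\qquad \Sigma_R=\Big(\sum_i p_i(W_i-\bar W)^\top(W_i-\bar W)\Big)^{1/2}.$$
For $\tau\ge0$, NB-Merge is
$$\mathcal M_\tau(\mathbf W)=2B^\top DA,\quad\text{where}\quad \begin{bmatrix}-\tau\Sigma_L&\bar W\\ \bar W^\top&-\tau\Sigma_R\end{bmatrix}_+=\begin{bmatrix}B^\top\\A^\top\end{bmatrix}D\begin{bmatrix}B&A\end{bmatrix} \tag{5}$$
is an eigendecomposition, so that $AA^\top+BB^\top=I$.

The output is twice the upper-right block of the positive part, so it does not depend on the choice of eigenvectors. For scalars it equals $\mathrm{sign}(\bar w)(|\bar w|-\tau\,\mathrm{std})_+$. The rule is unchanged by reordering the pairs $(W_i,p_i)$, and it commutes with orthogonal changes of basis.

We measure perturbations of the inputs by $d(\mathbf W,\mathbf W')^2=\sum p_i\|W_i-W_i'\|_F^2$.

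**Theorem 4.2.** *For arbitrary matrices $W_i,W_i'\in\mathbb R^{m\times n}$ and $\tau\ge0$:*

*(a) $\mathcal M_\tau(\mathbf W)\preceq_\sigma\bar W$. Moreover, whenever $1+\tau^2\ge\kappa_p(a,j)$,*
$$\sigma_j(\mathcal M_\tau(\mathbf W))\le\max_i\sigma_{a+1}(W_i).$$

*(b) $\mathcal L(\mathcal M_\tau(\mathbf W))\le(1+\tau^2)\,\mathrm{Var}(\mathbf W)$.*

*(c) $\|\mathcal M_\tau(\mathbf W)-\mathcal M_\tau(\mathbf W')\|_F\le\sqrt{4+\tau^2}\;d(\mathbf W,\mathbf W')$.*

Our main result is that this one-parameter family solves problem (3) exactly.

**Theorem 4.3.** *Let $1\le r\le R<\min(m,n)$, $\kappa^\star=\kappa_p(r,R+1)$ and $\tau=\sqrt{\kappa^\star-1}$.*

*(a) Every continuous rule (3) has ratio at least $\kappa^\star$. The same holds for every continuous function of the $k$ pairs of free NB-LoRA parameters whose values have rank at most $R$.*

*(b) $\mathcal M_\tau$ is a rule of the form (3) with ratio $\kappa^\star$. If $R=r$, then it takes values in $\mathbb W_S$, and*
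$$\kappa^\star=\min\{1/p_{\max},\ r+1\}.$$

*(c) $\mathcal M_\tau$ is $\sqrt{\kappa^\star+3}$-Lipschitz. Every rule (3) with $\mathcal M(W,\dots,W)=W$ has Lipschitz constant at least $\sqrt{\kappa^\star/2}$.*

The proofs are in Appendices B and C.

**Remark 4.4.** Bounds $S$ of full rank behave in the same way. If all $\min(m,n)$ entries are equal, then $\mathbb W_S$ is convex and the optimal ratio is $1$. Otherwise, let $r$ denote the number of entries exceeding the smallest one. The optimal ratio of a continuous rule $\mathbb W_S^k\to\mathbb W_S$ is again $\min\{1/p_{\max},r+1\}$; see Appendix C.

**Preserving the Norm Bound.** In practice each adapter may learn its own $S$, subject to a common bound on a Schatten norm. Theorem 4.2(a) gives $\|\mathcal M_\tau(\mathbf W)\|\le\|\bar W\|\le\sum p_i\|W_i\|$ for every unitarily invariant norm. Such a bound is therefore preserved at every output rank.

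**Computational Cost.** The columns of the inputs span at most $kr$ dimensions, as do their rows. The block matrix in (5) is supported on the direct sum of these two spaces. After two QR factorizations of the stacked factors, all remaining operations involve matrices of size at most $2kr$.

**Selection vs NB-Merge.** Always returning the input of largest weight has ratio at most $1/p_{\max}$, by Cauchy–Schwarz. Thus, for $R=r$ and $k\le r+1$, no continuous rule has a better worst case than discarding all adapters but one. NB-Merge attains the same ratio while treating the inputs symmetrically. Its ratio improves on $1/p_{\max}$ whenever that of any continuous rule does.

## 5 Optimal Ratios for Larger Rank Budgets

A moderate increase in rank removes the growth of the ratio. By (4) and Theorem 4.2, the choice $\tau=1$ has ratio at most $2$ and Lipschitz constant at most $\sqrt5$, for any number of adapters. Its output satisfies $\sigma_j\le s_{\lfloor j/2\rfloor+1}$, so its rank is at most $2r-1$.

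To describe the whole trade-off, let $\Lambda_k$ be the set of numbers $\alpha$ such that $\alpha I$ is a sum of $k$ projections on some nonzero Euclidean space.

**Proposition 5.1.** *For equal weights,*
$$\kappa^\star=\frac{k}{\min\{\alpha\in\Lambda_k:\alpha\ge x\}},\qquad x=\frac{k(R+1-r)}{R+1}.$$
*In particular, $\kappa^\star=(R+1)/(R+1-r)$ whenever $2\le x\le k-2$.*

Sets of this kind were classified by Kruglyak et al. (2002). The first three are
$$\Lambda_2=\{0,1,2\},\qquad\Lambda_3=\{0,1,\tfrac32,2,3\},\qquad\Lambda_4=\{2\}\cup\{2\pm2/\nu:\nu=1,2,\dots\}.$$
For three adapters, the optimal ratio is therefore always $3$, $2$, $3/2$ or $1$, and additional rank helps only when it crosses a step. Table 1 gives an example.

*Table 1: The optimal ratio $\kappa^\star$ for equally weighted adapters of rank $r=8$.*

| Output rank $R$ | 8 | 10 | 12 | 15 | 16 | 24 |
|---|---|---|---|---|---|---|
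| $k=2$ | 2 | 2 | 2 | 2 | 1 | 1 |
| $k=3$ | 3 | 3 | 2 | 2 | 3/2 | 1 |
| $k=4$ | 4 | 3 | 5/2 | 2 | 17/9 | 4/3 |
| $k\ge18$ | 9 | 11/3 | 13/5 | 2 | 17/9 | 25/17 |

## 6 Conclusion

We determined the exact cost of continuity when merging adapters under rank and singular-value bounds. One formula attains the optimum for all weights and rank budgets: subtract a multiple of the matrix standard deviation, take the positive part, and apply the NB-LoRA map. These are worst-case guarantees in weight space. We have not evaluated the rule on downstream tasks.

## A Key Technical Lemmas

We write $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$. For symmetric matrices $H_1,\dots,H_k$, put
$$\bar H=\sum p_iH_i,\qquad E_i=H_i-\bar H,\qquad\Sigma=\Big(\sum p_iE_i^2\Big)^{1/2}.$$
For $\epsilon>0$, put $C=\Sigma+\epsilon I$ and $F_i=C^{-1/2}E_iC^{-1/2}$. Primes denote the same objects for a second family of the same size.

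**Lemma A.1.** *For every square matrix $K$ of that size,*
$$\sum_i p_i\operatorname{Tr}(K^\top F_iKF_i')\le\|K\|_F^2. \tag{6}$$
*Consequently, $\|\Sigma-\Sigma'\|_F^2\le\sum p_i\|E_i-E_i'\|_F^2$.*

*Proof.* The left side of (6) is the quadratic form of the symmetric matrix $T=\sum p_iF_i\otimes F_i'$. Conjugation by $C^{-1/2}\otimes C'^{1/2}$ turns $T$ into
$$\sum_i p_i(C^{-1}E_i)\otimes(E_i'C'^{-1})=PQ.$$
Here $P$ is the block row with blocks $\sqrt{p_i}\,C^{-1}E_i\otimes I$, and $Q$ is the block column with blocks $\sqrt{p_i}\,I\otimes E_i'C'^{-1}$. We have $PP^\top=C^{-1}\Sigma^2C^{-1}\otimes I\preceq I$, and likewise $Q^\top Q\preceq I$. Thus the spectral radius of $T$ is at most one. Since $T$ is symmetric, (6) follows.

Taking $K=C^{1/2}C'^{1/2}$ gives $\sum p_i\operatorname{Tr}(E_iE_i')\le\operatorname{Tr}(CC')$. Let $\epsilon\to0$ and expand the squares, using $\|\Sigma\|_F^2=\sum p_i\|E_i\|_F^2$. ∎

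**Lemma A.2.** *Let $U_1,\dots,U_k\subseteq\mathbb R^j$ be subspaces of dimension $j-a\ge1$. There is a subspace $V\ne0$ with*
$$\frac{\sum_i p_i\dim(U_i\cap V)}{\dim V}\ge\frac1{\kappa_p(a,j)}.$$

*Proof.* The left side takes finitely many values. Let $\theta_0$ be the largest, and suppose that $\theta_0<\theta<1/\kappa_p(a,j)$. Let $Y_i$ be a matrix whose columns form a basis of $U_i$, and define
$$\psi(K)=\sum_i p_i\log\det(Y_i^\top KY_i)-\theta\log\det K,\qquad0\prec K\preceq I.$$

We first show that $\psi$ attains its infimum. Write a minimizing sequence as $K_\nu=O_\nu\,\mathrm{diag}(e^{-x_{\nu,l}})\,O_\nu^\top$, with $O_\nu$ orthogonal and $x_{\nu,1}\ge\dots\ge x_{\nu,j}\ge x_{\nu,j+1}:=0$. Pass to a subsequence with $O_\nu\to O$. Let $V_l$ be the span of the first $l$ columns of $O$, and let
$$I_i=\{l:\dim(U_i\cap V_l)>\dim(U_i\cap V_{l-1})\}.$$
The minor of $O^\top Y_i$ on the rows $I_i$ is nonzero. Indeed, in a basis of $U_i$ adapted to the flag $(V_l)$, that submatrix is triangular with nonzero diagonal. The same minor of $O_\nu^\top Y_i$ is therefore bounded away from zero for large $\nu$. Keeping only this term in the Cauchy–Binet formula gives a constant $c$ such that
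$$\log\det(Y_i^\top K_\nu Y_i)\ge-c-\sum_{l\in I_i}x_{\nu,l}=-c-\sum_{l=1}^j(x_{\nu,l}-x_{\nu,l+1})\dim(U_i\cap V_l).$$
Since $\sum_i p_i\dim(U_i\cap V_l)\le\theta_0l$, we obtain $\psi(K_\nu)\ge-c+(\theta-\theta_0)\sum_l x_{\nu,l}$. The $x_{\nu,l}$ are thus bounded, and a subsequence converges to a minimizer $K\succ0$.

Let $\Pi_i$ be the projection onto $K^{1/2}U_i$. For every vector $y$, the matrix $K-tK^{1/2}yy^\top K^{1/2}$ is feasible for small $t\ge0$. The derivative of $\psi$ at $t=0$ is $y^\top(\theta I-\sum p_i\Pi_i)y$, and it must be nonnegative. Hence $\|\sum p_i\Pi_i\|_2\le\theta$, contradicting Definition 4.1. ∎

**Lemma A.3 (Cantelli inequality for eigenvalues).** *Let $H_1,\dots,H_k$ be symmetric matrices of size at least $j$, and let $\tau\ge0$. If $1+\tau^2\ge\kappa_p(a,j)$, then*
$$\lambda_j(\bar H-\tau\Sigma)\le\max_i\lambda_{a+1}(H_i).$$

*Proof.* Let $\gamma$ be the right side, and suppose that the inequality fails. For small $\epsilon>0$, the form $\bar H-\tau C-\gamma I$ is positive definite on some $j$-dimensional subspace $V_0$. Each $H_i-\gamma I$ is negative semidefinite on a subspace of codimension $a$, and hence on a subspace $U_i\subseteq V_0$ of dimension $j-a$. Subtracting gives
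$$x^\top E_ix<-\tau\,x^\top Cx\qquad\text{for }0\ne x\in U_i. \tag{7}$$

Apply Lemma A.2 inside $V_0$. It gives a subspace $V$ of dimension $v\ge1$ with
$$\theta:=\frac1v\sum_i p_i\dim(U_i\cap V)\ge\frac1{1+\tau^2}. \tag{8}$$
Let $\Pi$ and $\Pi_i$ be the projections onto $C^{1/2}V$ and $C^{1/2}(U_i\cap V)$. By (7) and $\sum p_iF_i=0$,
$$\tau\theta v<-\sum_i p_i\langle F_i,\Pi_i\rangle=-\sum_i p_i\langle\Pi F_i\Pi,\ \Pi_i-\theta\Pi\rangle.$$
The inequality is strict because some $\Pi_i$ is nonzero.

Inequality (6), with $K=\Pi$ and $F_i'=F_i$, gives $\sum p_i\|\Pi F_i\Pi\|_F^2\le v$. Direct expansion gives $\sum p_i\|\Pi_i-\theta\Pi\|_F^2=v\theta(1-\theta)$. By Cauchy–Schwarz, $\tau\theta<\sqrt{\theta(1-\theta)}$. This says that $(1+\tau^2)\theta<1$, contradicting (8). ∎

**Lemma A.4.** *Let $f$ be a continuous map from the ball $\{\|X\|_F\le\epsilon\}\subset\mathbb R^{j\times j}$ to $\mathbb R^{j\times j}$, where $\epsilon>0$. If $\|f(X)-X\|_F\le\eta\|X\|_F$ for some $\eta<1$, then some value of $f$ is a positive multiple of $I$.*

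*Proof.* Let $\delta=(1-\eta)\epsilon/\sqrt j$. The map $X\mapsto X-f(X)+\delta I$ sends the ball into itself. By Brouwer's theorem it has a fixed point, at which $f(X)=\delta I$. ∎

## B Proof of Theorem 4.2

For $Z\in\mathbb R^{m\times n}$, let
$$\widehat Z=\begin{bmatrix}0&Z\\Z^\top&0\end{bmatrix}.$$
Then $\|\widehat Z\|_F^2=2\|Z\|_F^2$, and $\lambda_j(\widehat Z)=\sigma_j(Z)$ for $j\le\min(m,n)$. We use Appendix A with $H_i=\widehat W_i$. This gives $\Sigma=\mathrm{diag}(\Sigma_L,\Sigma_R)$ and $\|\Sigma\|_F^2=2\,\mathrm{Var}(\mathbf W)$. The block matrix in (5) is $N=\bar H-\tau\Sigma$. Write $M=\mathcal M_\tau(\mathbf W)$.

**Part (a).** We may assume that $j\le\min(m,n)$. Bhatia and Kittaneh (1990) proved that $2\sigma_j(X^\top Y)\le\sigma_j(XX^\top+YY^\top)$. As in Wang et al. (2025), apply this with $X=D^{1/2}B$ and $Y=D^{1/2}A$ to obtain
$$\sigma_j(M)\le\sigma_j(D)=\max\{\lambda_j(N),0\}.$$
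The first claim follows from $N\preceq\bar H$, and the second from Lemma A.3.

**Part (b).** Let $J=\mathrm{diag}(I_m,-I_n)$. Then $\widehat M=N_+-JN_+J$ and $JNJ=-\bar H-\tau\Sigma$. Therefore
$$\widehat M=\Phi(\bar H,\tau\Sigma),\qquad\Phi(X,Y):=X+\tfrac12\big(|X-Y|-|X+Y|\big).$$
For symmetric $X,Y$ with orthonormal eigenpairs $(x_a,u_a)$ and $(y_b,v_b)$,
$$\big\||X|-|Y|\big\|_F^2=\sum_{a,b}(|x_a|-|y_b|)^2(u_a^\top v_b)^2\le\sum_{a,b}(x_a-y_b)^2(u_a^\top v_b)^2=\|X-Y\|_F^2.$$
So $\Phi$ is $2$-Lipschitz in its first argument and $1$-Lipschitz in its second. Since $\Phi(\bar H,0)=\bar H$, we have $\|\widehat M-\bar H\|_F\le\tau\|\Sigma\|_F$. Equivalently, $\|M-\bar W\|_F^2\le\tau^2\,\mathrm{Var}(\mathbf W)$. Now use (2).

**Part (c).** Let $u=\|\bar W-\bar W'\|_F$ and $w^2=\frac12\sum p_i\|E_i-E_i'\|_F^2$, so that $u^2+w^2=d(\mathbf W,\mathbf W')^2$. The Lipschitz bounds on $\Phi$ and Lemma A.1 give
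$$\|M-M'\|_F\le2u+\tau w\le\sqrt{4+\tau^2}\;d(\mathbf W,\mathbf W').\qquad∎$$

## C Proof of Theorem 4.3

**Part (a).** We may assume that $\kappa^\star>1$. Put $j=R+1$, and identify $j\times j$ matrices with $m\times n$ matrices by padding with zeros. Take optimal projections $\Pi_i$ in Definition 4.1 with $a=r$, and set
$$P=\Big(I-\sum_i p_i\Pi_i\Big)^{-1},\qquad W_i(X)=XP(I-\Pi_i),\qquad X\in\mathbb R^{j\times j}.$$
Each $W_i(X)$ has rank at most $r$. On a small ball $\|X\|_F\le\epsilon$, its spectral norm is at most $s_r$, so it lies in $\mathbb W_S$. The weighted average of the $W_i(X)$ is $X$. Since $\|P\|_2=\kappa^\star/(\kappa^\star-1)$,
$$\mathrm{Var}(\mathbf W(X))=\operatorname{Tr}(XPX^\top)-\|X\|_F^2\le\frac{\|X\|_F^2}{\kappa^\star-1}.$$

Suppose that a continuous rule has ratio $\kappa<\kappa^\star$. Let $f(X)$ be the upper-left $j\times j$ block of its output on $\mathbf W(X)$. By (2),
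$$\|f(X)-X\|_F^2\le\frac{\kappa-1}{\kappa^\star-1}\|X\|_F^2.$$
Lemma A.4 gives an $X$ for which $f(X)$ is invertible. The output then has rank at least $R+1$, a contradiction.

For rules acting on free parameters, it suffices to choose parameters for $W_i(X)$ continuously near $X=0$. Write $W_i(X)=L_i(X)Q_i^\top$, where $L_i$ is linear and the columns of $Q_i\in\mathbb R^{n\times r}$ form an orthonormal basis of $\ker\Pi_i$, padded with zeros. The map
$$B\mapsto2B^\top S(I-BB^\top)^{1/2}$$
has an invertible derivative at zero. Hence, for small $X$, it takes the value $L_i(X)$ at a point $B_i(X)$ that depends continuously on $X$, with $B_i(0)=0$. Together with $A_i=(I-B_iB_i^\top)^{1/2}Q_i^\top$, this represents $W_i(X)$ in the form (1).

Split $[A_i\ B_i]^\top$ into its top $r\times r$ block $G$ and the remaining block $H$. By Lemma A.1 of Wang et al. (2025), the signs of the columns of $Q_i$ can be chosen so that $I+G$ is invertible at $X=0$, and hence nearby. By their Lemma A.2, a Cayley preimage is then
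$$\begin{bmatrix}Z/2\\-H(I+Z)/2\end{bmatrix},\qquad Z=(I+G)^{-1}(I-G).$$
It is continuous in $X$, so the preceding argument applies on a smaller ball.

**Part (b).** Theorem 4.2(a), with $(a,j)=(r,R+1)$, shows that the output has rank at most $R$. Its ratio is at most $\kappa^\star$ by Theorem 4.2(b), and at least $\kappa^\star$ by Part (a).

We next show that
$$\kappa_p(j-1,j)=\min\{1/p_{\max},j\}. \tag{9}$$
One inequality is (4). For the other, put $\theta=\max\{p_{\max},1/j\}$. Let $\lambda=(\theta,\dots,\theta,\theta',0,\dots,0)\in\mathbb R^k$ have sum one, with $0<\theta'\le\theta$. This vector majorizes $p$ and has at most $j$ nonzero entries. By the Schur–Horn theorem, some real symmetric matrix has spectrum $\lambda$ and diagonal $p$. It is the Gram matrix of vectors $\sqrt{p_i}\,u_i$, with unit vectors $u_i\in\mathbb R^j$. Then $\|\sum p_iu_iu_i^\top\|_2=\theta$, which proves (9).

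If $R=r$, then (9) gives the stated value of $\kappa^\star$. It also gives $\kappa^\star\ge\kappa_p(j-1,j)$ for every $j\le r+1$. By Theorem 4.2(a), $\sigma_j(\mathcal M_\tau(\mathbf W))\le s_j$ for these $j$, so the output lies in $\mathbb W_S$.

**Part (c).** The upper bound is Theorem 4.2(c). For the lower bound, let $\mathcal M$ be $L$-Lipschitz. Comparing $\mathbf W$ with each $(W_i,\dots,W_i)$ gives
$$\mathcal L(\mathcal M(\mathbf W))\le L^2\sum_{i,l}p_ip_l\|W_i-W_l\|_F^2=2L^2\,\mathrm{Var}(\mathbf W).$$
Thus $2L^2\ge\kappa^\star$ by Part (a). ∎

**Full-Rank Bounds (Remark 4.4).** Let $b=s_{r+1}$ be the smallest entry of $S$. The argument of Part (b) gives $\sigma_j\le s_j$ for $j\le r+1$. This implies all the remaining bounds, since they equal $b$.

For the lower bound, use Part (a) with $j=r+1$ and inputs $bI_j+W_i(X)$. Each input acts as multiplication by $b$ on the range of $\Pi_i$, so $\sigma_{r+1}\le b$. Its norm is at most $s_r$ for small $X$, so it lies in $\mathbb W_S$. Apply Lemma A.4 to the upper-left output block minus $bI_j$. A smaller ratio would force that block to equal $(b+\delta)I_j$ for some $X$ and $\delta>0$, violating $\sigma_{r+1}\le b$.

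**Functions of the Average (Section 3).** Let $j=r+1$, and let $l\ne l'$ index the two shortest columns of a small matrix $X\in\mathbb R^{j\times j}$. The two matrices
$$X\big(I\pm(e_le_l^\top-e_{l'}e_{l'}^\top)\big)$$
each have a zero column, so they lie in $\mathbb W_S$. Their average is $X$, and their variance is at most $2\|X\|_F^2/j$. If a continuous function of the average has ratio $\kappa$, its upper-left block therefore satisfies $\|f(X)-X\|_F^2\le2(\kappa-1)\|X\|_F^2/j$. Since $f$ takes only singular values, that is, non-invertible matrices, Lemma A.4 forces $\kappa\ge1+j/2=(r+3)/2$.

## D Proof of Proposition 5.1

Call a family of $k$ projections *tight of level $\alpha$* if its sum is $\alpha I$. We use two standard operations (Bownik et al., 2015, Theorems 2.5 and 2.6 of the arXiv version).

- Orthogonal complementation changes the level from $\alpha$ to $k-\alpha$.
- A tight family on $\mathbb R^d$ with ranks $q_i$ and level $\alpha>1$ has a *Naimark complement*. This is a tight family on $\mathbb R^{\sum q_i-d}$ with the same ranks and level $\alpha/(\alpha-1)$.

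Clearly $\Lambda_k\subseteq\{0\}\cup[1,k]$. The second operation then shows that $\Lambda_k$ also misses the interval $(1,k/(k-1))$.

Let $\beta$ be the least spectral norm of a sum of $k$ projections of rank $q$ on $\mathbb R^j$, and let $x=kq/j$. We prove that $\beta=\min(\Lambda_k\cap[x,k])$. The proposition follows with $j=R+1$ and $q=R+1-r$.

**Part I: $\beta\in\Lambda_k\cap[x,k]$.** The trace gives $\beta\ge x$. For an integer $\nu\ge2$, choose projections whose sum $T$ minimizes $\operatorname{Tr}T^\nu$. Then $\|T\|_2\le j^{1/\nu}\beta$. Stationarity under rotations of $\Pi_i$ shows that $\Pi_i$ commutes with $T^{\nu-1}$, and hence with $T\succeq0$. A subsequential limit as $\nu\to\infty$ is a family that commutes with its sum, and this sum has norm $\beta$. Its restriction to the top eigenspace is tight of level $\beta$.

**Part II: $\beta$ is the least such element.** Call $\alpha\in\Lambda_k$ *adjacent* to $x$ if it is the only element of $\Lambda_k$ in the closed interval between $\alpha$ and $x$. It suffices to construct $k$ projections of rank $q$ on $\mathbb R^j$ as a direct sum of tight families with levels adjacent to $x$. We do this for all $0\le q\le j$ by induction on $j$. By orthogonal complementation, we may assume that $x\le k/2$.

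1. Suppose that $x\le1$. Take mutually orthogonal ranges. The levels that occur are among $0$ and $1$, and are adjacent to $x$.

2. Suppose that $1<x<k/(k-1)$. Take $j-(k-1)q$ copies of the coordinate axes in $\mathbb R^k$. Add $kq-j$ copies of the lines through the vertices of a centered regular simplex in $\mathbb R^{k-1}$. The total dimension is $j$, each rank is $q$, and the levels are $1$ and $k/(k-1)$.

3. Suppose that $k/(k-1)\le x<2$. Then $j'=kq-j$ satisfies $q\le j'<j$. Induction gives a family on $\mathbb R^{j'}$ with levels adjacent to $x/(x-1)>2$. These levels are at least $2$, since $2\in\Lambda_k$. Take the Naimark complement of each summand. The dimensions add up to $j$. Adjacency is preserved, because $\alpha\mapsto\alpha/(\alpha-1)$ is a monotone involution of $(1,\infty)$ that preserves membership in $\Lambda_k$.

4. Suppose that $2\le x\le k/2$. We use the spectral tetris construction of Casazza et al. (2011) to define unit vectors $v_1,\dots,v_{kq}$. Whenever $1\le l<j$ and $lx$ has fractional part $f>0$, let the vectors numbered $\lfloor lx\rfloor+1$ and $\lfloor lx\rfloor+2$ be
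$$\sqrt{f/2}\;e_l\pm\sqrt{1-f/2}\;e_{l+1}.$$
These pairs are disjoint because $x\ge2$. Let every other vector be $v_\nu=e_{\lceil\nu/x\rceil}$.

   Associate $v_\nu$ with the interval $[\nu-1,\nu]$. Each pair or single vector contributes a diagonal matrix to $\sum v_\nu v_\nu^\top$. Its $l$th entry is the length of the overlap of the associated intervals with $[(l-1)x,lx]$. Hence the sum is $xI$.

   The indices of two vectors with a common nonzero coordinate differ by at most $\lceil x\rceil+1\le k-1$. Each residue class modulo $k$ is therefore an orthonormal set of size $q$. The projections onto their spans form a tight family of level $x$.

This proves the formula. Case 4 and complementation show that $x\in\Lambda_k$ whenever $2\le x\le k-2$. ∎

The two gaps in $\Lambda_k$ and the symmetry $\alpha\mapsto k-\alpha$ give the stated sets $\Lambda_2$ and $\Lambda_3$. For $k=4$ and real $\nu>2$, the two operations show that $2-2/\nu\in\Lambda_4$ if and only if $2-2/(\nu-2)\in\Lambda_4$. Iterating until $\nu\le2$ shows that membership holds exactly for integer $\nu$, which gives $\Lambda_4$.
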